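\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\blacksquare$\bigskip}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\agree}{\mathrm{agree}}

\begin{document}

\title{NP-hardness of hypercube 2-segmentation\\ by one swap per edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feige proved that {\em hypercube 2-segmentation} is NP-hard. This note gives a simpler proof, in which a graph is encoded by swapping one pair of bits per edge in a Hadamard code. The optimum of the resulting instance is an exact affine function of the size of the maximum cut, so there are no error terms to estimate and no fractional cuts to round.
\end{abstract}

\section{Introduction}

Our subject is the clustering of binary vectors around two centers.
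\medskip

{\bf Hypercube 2-segmentation (H2S).} The input consists of vectors $x_1,\ldots,x_k\in\{0,1\}^d$. The goal is to find $c_1,c_2\in\{0,1\}^d$ for which
$$\sum_{i=1}^k \max[\agree(c_1,x_i),\agree(c_2,x_i)]$$
is largest, where $\agree(c,x)$ is the number of coordinates in which $c$ equals $x$.
\medskip

As in~\cite{Feige14}, we rename the two symbols $1$ and $-1$ and eliminate the centers.
\medskip

{\bf H2S in $\ell_1$ form.} The input consists of vectors $x_1,\ldots,x_k\in\{1,-1\}^d$. The {\em value} of a partition of these vectors into two parts, with sums $s_1$ and $s_2$, is $\|s_1\|_1+\|s_2\|_1$. The goal is to find a partition of largest value.
\medskip

To pass between the two forms, note that $\agree(c,x)=(d+\langle c,x\rangle)/2$, and that for a part with sum $s$ the best center $c\in\{1,-1\}^d$ has $\langle c,s\rangle=\|s\|_1$. So if the largest value of a partition is $L$, then the largest total agreement is $(kd+L)/2$.

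\begin{thm}[Feige~\cite{Feige14}]
\label{thm:main}
H2S is NP-hard.
\end{thm}

We give a new deterministic many-one reduction for this theorem. The only outside result that we use is the NP-hardness of {\em max cut}~\cite{GJS76}: given a simple unweighted graph and an integer $c$, decide whether some cut has at least $c$ edges.

\subsection{Related work}

Kleinberg, Papadimitriou and Raghavan~\cite{KPR98} introduced H2S and stated Theorem~\ref{thm:main} without a proof. Alon and Sudakov~\cite{AS99} gave a polynomial time approximation scheme. See~\cite{Feige14} for the history of the hardness claim and for its connection to biclustering.

Feige's proof~\cite{Feige14} starts from the signed incidence matrix of a max cut instance. It blows up each nonzero entry into a constant block, and each zero into a Hadamard matrix. The Hadamard blocks act as noise, which is bounded in both directions of the reduction. A partition may separate the copies of a vertex, and hence defines a fractional cut, which is then rounded. Finally, the block size is chosen so that one edge outweighs all the noise.

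Roth and Viswanathan~\cite{RV08} had earlier used Hadamard blocks in place of zeros to prove the NP-hardness of maximizing $u^TAv$ over sign vectors $u,v$, where $A$ is a sign matrix (the Gale--Berlekamp game). Gillis and Vavasis~\cite{GV18} and Dan et al.~\cite{DHJWZ15} use the same blow-up for rank-one approximation of binary matrices; the latter paper also describes the argument of~\cite{RV08}. Theorem~\ref{thm:main} can be deduced from the hardness of this game by taking the rows of $A$ and their negations, but the blow-up and the noise estimates then remain inside the quoted result.

The proof below has no blow-up. It uses a single Hadamard code, viewed as an H2S instance with many exactly tied optimal partitions, and lets the graph break the ties. Each vertex is one vector and each edge is one coordinate. The upper bound is the triangle inequality, and the lower bound is its equality case.

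The ingredients are known. The source problem and the encoding of an edge by two opposite signs are as in~\cite{Feige14}. Item~1 of Proposition~\ref{pro:code} is the standard norm comparison that also appears in~\cite{Feige14,GV18}. The sign patterns in Item~2 are bent functions of the Maiorana--McFarland family~\cite{McF73,Rot76}. Adding negated copies to make a sum vanish is a common device, used for example in~\cite{GV18}. The step that appears to be new is to obtain hardness by perturbing these tied optima.

\section{Proof of NP-hardness}

Let $M$ be a power of~2. Sylvester's matrix $H_M$ is defined by $H_1=(1)$ and $H_{2t}=\left(\begin{smallmatrix}H_t&H_t\\H_t&-H_t\end{smallmatrix}\right)$. Its rows $h_1,\ldots,h_M\in\{1,-1\}^M$ are pairwise orthogonal, as are its columns, and $h_1$ is the all-ones vector.

We regard a vector of dimension $M^2$ as a sequence of $M$ blocks of length $M$. For $1\le a,b\le M$ let
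$$x_{a,b}=\big(h_a(1)\,h_b,\ \ldots,\ h_a(M)\,h_b\big)\in\{1,-1\}^{M^2}.$$
These vectors are pairwise orthogonal, since $\langle x_{a,b},x_{a',b'}\rangle=\langle h_a,h_{a'}\rangle\langle h_b,h_{b'}\rangle$. Let $C$ be the set of the $2M^2$ vectors $\pm x_{a,b}$. For $X\subseteq C$, let $s(X)$ be the sum of the vectors in $X$.

\begin{proposition}
\label{pro:code}
The subsets of $C$ have the following properties.
\begin{enumerate}
\item Every $X\subseteq C$ satisfies $\|s(X)\|_1\le M^3$.
\item For every $z\in\{1,-1\}^M$, the set $X_z=\{z_b\,h_a(b)\,x_{a,b} : 1\le a,b\le M\}$ satisfies
$$s(X_z)=(Mz_1h_1,\ \ldots,\ Mz_Mh_M),$$
and hence $\|s(X_z)\|_1=M^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
After opposite vectors are cancelled, $s(X)$ is a sum of at most $M^2$ orthogonal vectors of Euclidean length $M$. Thus $\|s(X)\|_2\le M^2$, and Cauchy--Schwarz in dimension $M^2$ gives Item~1. For Item~2, orthogonality of the columns of $H_M$ shows that block $w$ of $s(X_z)$ is
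$\sum_b z_b\big(\sum_a h_a(b)h_a(w)\big)h_b=Mz_wh_w$.
\end{proof}

We turn to Theorem~\ref{thm:main}, working with the $\ell_1$ form.
\medskip

\begin{proof}
Let $(G,c)$ be an instance of max cut. Number the vertices $1,\ldots,n$ and the edges $n+1,\ldots,n+m$, and let $M$ be the least power of~2 with $M\ge n+m$. For a set $S$ of vertices, $\cut(S)$ is the number of edges with exactly one endpoint in $S$.

Start with the vectors of $C$, and let $x_{1,v}=(h_v,\ldots,h_v)$ represent vertex $v$. For each edge $e=\{u,v\}$ do the following.
\begin{quote}
Choose a coordinate $p_e$ in block $e$ where $x_{1,u}$ and $x_{1,v}$ differ (there is one, as $h_u\ne h_v$), and swap the entries of these two vectors at $p_e$.
\end{quote}
Nothing else is changed; in particular, the vectors $-x_{1,v}$ keep their original entries. The resulting $k=2M^2$ vectors of dimension $d=M^2$ are the H2S instance, and they are computed in polynomial time.\footnote{They are also distinct: two members of $C$ differ in at least $M^2/2>m$ coordinates, and only $m$ coordinates are touched.}

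We keep referring to each vector by its original name in $C$, and $s(X)$ still denotes the sum before the swaps. Consider a partition $(X,C\setminus X)$, and let $S$ be the set of vertices $v$ with $x_{1,v}\in X$. The swap for edge $e$ changes the sum of $X$ only if exactly one endpoint of $e$ is in $S$, and in that case it changes coordinate $p_e$ by $\pm2$. The coordinates $p_e$ are distinct, so the new sum of $X$ is $s(X)+\delta_S$, where $\delta_S$ depends only on $S$, is supported on the coordinates $p_e$, and satisfies
$$\|\delta_S\|_1=2\,\cut(S).$$
The sum of all the vectors is zero, both before and after the swaps. The two parts therefore have opposite sums, and the value of the partition is
$$2\,\|s(X)+\delta_S\|_1.$$

{\bf Yes instances.} Suppose that $\cut(S)\ge c$. We take $X=X_z$ for a suitable $z$. For each vertex $v$, set $z_v=1$ if $v\in S$ and $z_v=-1$ otherwise. Since $h_1(v)=1$, we have $x_{1,v}\in X_z$ exactly when $v\in S$, whatever the other entries of $z$ are. For each edge $e$, block $e$ of $s(X_z)$ is $Mz_eh_e$, so we can choose $z_e$ such that $s(X_z)$ and $\delta_S$ do not have opposite signs at $p_e$. Set any remaining entries of $z$ to~$1$. No coordinate of $s(X_z)+\delta_S$ now involves cancellation, and by Item~2 of Proposition~\ref{pro:code} the value is
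$$2\|s(X_z)\|_1+2\|\delta_S\|_1=2M^3+4\,\cut(S)\ge 2M^3+4c.$$

{\bf No instances.} Suppose that $\cut(S)<c$ for every $S$. By the triangle inequality and Item~1 of Proposition~\ref{pro:code}, the value of any partition is at most
$$2\|s(X)\|_1+2\|\delta_S\|_1\le 2M^3+4\,\cut(S)<2M^3+4c.$$

{\bf Summary.} The graph $G$ has a cut with at least $c$ edges if and only if the H2S instance has a partition of value at least $2M^3+4c$.
\end{proof}

{\bf Remark:} The proof determines the optimum: the largest total agreement is $M^4+M^3+2\max_S\cut(S)$. Both $k$ and $d$ are $O((n+m)^2)$, compared with $k=\Theta(n^3m^2)$ and $d=\Theta(n^2m^3)$ in~\cite{Feige14} (reduced there to $O(n^3)$ and $O(n^2m)$ using the inapproximability of max cut). Also, $X_z$ contains exactly half of the vectors. The same reduction thus proves hardness when the two parts must have equal size, a result that Fomin, Golovach and Purohit~\cite{FGP21} derived from Feige's construction.

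\begin{thebibliography}{99}

\bibitem{AS99} N.~Alon and B.~Sudakov. On two segmentation problems. {\em Journal of Algorithms} 33:173--184, 1999.

\bibitem{DHJWZ15} C.~Dan, K.~A.~Hansen, H.~Jiang, L.~Wang and Y.~Zhou. Low rank approximation of binary matrices: column subset selection and generalizations. arXiv:1511.01699, 2015.

\bibitem{Feige14} U.~Feige. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821, 2014.

\bibitem{FGP21} F.~V.~Fomin, P.~A.~Golovach and N.~Purohit. Parameterized complexity of categorical clustering with size constraints. arXiv:2104.07974, 2021.

\bibitem{GJS76} M.~R.~Garey, D.~S.~Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. {\em Theoretical Computer Science} 1:237--267, 1976.

\bibitem{GV18} N.~Gillis and S.~A.~Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. {\em Mathematics of Operations Research} 43, 2018. arXiv:1509.09236.

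\bibitem{KPR98} J.~Kleinberg, C.~Papadimitriou and P.~Raghavan. Segmentation problems. In {\em Proceedings of STOC}, pages 473--482, 1998.

\bibitem{McF73} R.~L.~McFarland. A family of difference sets in non-cyclic groups. {\em Journal of Combinatorial Theory, Series A} 15:1--10, 1973.

\bibitem{RV08} R.~M.~Roth and K.~Viswanathan. On the hardness of decoding the Gale--Berlekamp code. {\em IEEE Transactions on Information Theory} 54:1050--1060, 2008.

\bibitem{Rot76} O.~S.~Rothaus. On ``bent'' functions. {\em Journal of Combinatorial Theory, Series A} 20:300--305, 1976.

\end{thebibliography}

\end{document}
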